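\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\BF}{\mathbb{F}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\Gal}{\mathrm{Gal}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\leg}[2]{\bigl(\tfrac{#1}{#2}\bigr)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ques}[theorem]{Question}

\title{Error term in the Poonen-Rains heuristic for quadratic twists}
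\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Zhu computed the second-order terms of several random matrix models and conjectured a power-saving error term in the Cohen-Lenstra heuristic. We study the parallel problem for $2$-Selmer groups of quadratic twists of an elliptic curve $E/\BQ$ with $\Gal(\BQ(E[2])/\BQ)\simeq S_3$. In every family of squarefree twists defined by sign and congruence conditions, we expand the distribution of Selmer ranks along the eigenvectors of the alternating matrix chain. In particular, the error term is $O(X/(\log X)^{3/8})$. For every such $E$ we exhibit families where this order is attained, so that no power saving is possible in them. One example is the family of all squarefree integers not divisible by $\ell$, for infinitely many primes $\ell$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Poonen-Rains heuristic}
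The heuristic of Poonen and Rains \cite{PR} plays the same role for Selmer groups as the Cohen-Lenstra heuristic does for class groups. Within a fixed parity, it gives the $2$-Selmer rank $r$ the probability
\[
\pi(r)=\prod_{i=1}^\infty(1+2^{-i})^{-1}\prod_{i=1}^r\frac{2}{2^i-1}.
\]

Throughout the paper, $E/\BQ$ is an elliptic curve of conductor $N_E$, and we assume that
\[
K:=\BQ(E[2])\quad\text{has Galois group}\quad G\simeq S_3 .
\]
For a squarefree integer $d$, put $s(d)=\dim_{\BF_2}\Sel_2(E^d)$. A \emph{congruence family} is a nonempty set $\CF$ consisting of all squarefree integers whose sign and residue modulo a fixed integer lie in a prescribed set of pairs. The set of all squarefree integers is an example. Write
\[
\CF(X)=\{d\in\CF:|d|\le X\},\qquad \CN_\CF(r,X)=\#\{d\in\CF(X):s(d)=r\}.
\]
The prediction for such a family is
\begin{equation}\label{eq:PR}
\CN_\CF(r,X)\sim c_0^{\pm}\pi(r)X .
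\end{equation}
Here the sign $\pm$ is that of $(-1)^r$, and $c_0^\pm=\lim X^{-1}\#\{d\in\CF(X):(-1)^{s(d)}=\pm1\}$.

Results of this kind were first proved for curves with full rational $2$-torsion \cite{HB,SD,Kane}. In the $S_3$ case, Klagsbrun, Mazur and Rubin \cite{KMR14} obtained $\pi$ from a Markov chain, using a nonstandard ordering of the twists. Smith \cite[Theorem 2.14, Example 3.3]{Sm2} proved \eqref{eq:PR}. Under the extended Riemann hypothesis, Keliher and Park \cite{KP} recently carried the Markov chain method over to twists ordered by the product of the ramified primes.

\subsection{Error term and alternating matrix model}
Define
\[
\CE_\CF(r,X):=\CN_\CF(r,X)-c_0^\pm\pi(r)X .
\]
Smith's theorem, which also controls the higher Selmer ranks, gives
\[
\CE_\CF(r,X)\ll X\exp\bigl(-c(\log\log\log X)^{1/2}\bigr).
\]
Heath-Brown \cite{HB} saved powers of $\log X$ in the moments for the congruent number curve. In the $S_3$ case we know of no earlier bound that saves a power of $\log X$, and of no lower bound.

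For class groups, Xu and Zhu \cite[Questions 1 and 2]{XZ} ask whether the error term has a power saving and an explicit main term. Guided by the second-order term of the matrix model, they conjecture that it is asymptotic to $BX^\theta$. They point to Selmer groups of quadratic twists as a parallel case \cite[Remark 3]{XZ}. This suggests the following question.

\begin{ques}\label{Q}
Is $\CE_\CF(r,X)=O(X^\theta)$ for some $\theta<1$? Is its main term given by the second eigenvector of the matrix model?
\end{ques}

The relevant model is a uniform alternating $n\times n$ matrix over $\BF_2$. By \cite[Section 4.4]{XZ}, the second-order term of its corank distribution is a multiple of $2^{-n}\pi(r)(3-2^r)$. For an odd prime $p$ of good reduction, put $t(p)=\dim E(\BF_p)[2]$, and extend $t$ completely additively. In a $2$-descent on $E^d$, a prime $p\mid d$ accounts for $t(p)$ rows of the matrix. The values $t(p)=0,1,2$ have densities $1/3,1/2,1/6$, so we set
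\[
\tau(w)=\frac13+\frac w2+\frac{w^2}6,\qquad \theta_j=1-\tau(2^{-j}).
\]
The exponents $\theta_j=0,\frac38,\frac{17}{32},\frac{77}{128},\dots$ increase to $\frac23$. Define $\varphi_j$ by
\[
\sum_{r\ge0}\varphi_j(r)x^r=\prod_{i=0}^{j-1}(1-2^{-i}x)\sum_{r\ge0}\pi(r)x^r .
\]
Thus $\varphi_0=\pi$ and $\varphi_1(r)=\pi(r)(3-2^r)/2$.

\begin{theorem}\label{thm:exp}
Let $E/\BQ$ satisfy $G\simeq S_3$, and let $\CF$ be a congruence family. There are real constants $c_j^\pm$, depending on $E$ and $\CF$, with the following properties.
\begin{enumerate}
\item For all integers $k\ge0$ and $l\ge1$, with $\pm$ the sign of $(-1)^r$,
\[
\sum_{r\ge0}2^{kr}\Bigl|\CN_\CF(r,X)-\sum_{j=0}^{l-1}c_j^\pm\varphi_j(r)\frac{X}{(\log X)^{\theta_j}}\Bigr|\ll\frac{X}{(\log X)^{\theta_l}} .
\]
\item Put $c(\CF)=-3(c_1^++c_1^-)$. For every $\varepsilon>0$,
\[
\sum_{d\in\CF(X)}\bigl(|\Sel_2(E^d)|-3\bigr)=c(\CF)\frac{X}{(\log X)^{3/8}}+O\Bigl(\frac{X}{(\log X)^{5/6-\varepsilon}}\Bigr).
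\]
\end{enumerate}
The implied constants depend on $E,\CF,k,l,\varepsilon$ and are ineffective.
\end{theorem}

In particular, the rank distribution converges in total variation, and in every moment, with error $O((\log X)^{-3/8})$. The next theorem shows that there is no $E$ for which this holds in all congruence families with a larger exponent.

\begin{theorem}\label{thm:low}
Let $E/\BQ$ satisfy $G\simeq S_3$.
\begin{enumerate}
\item For every congruence family $\CF$, there are infinitely many primes $\ell$ with $c(\CF\setminus\ell\BZ)\ne0$.
\item Let $\CF_y$ consist of the positive squarefree $d\equiv1\pmod{8N_E}$ with no prime factor $\le y$, and let $D_y$ be its density in the positive integers. As $y\to\infty$,
\[
\frac{c(\CF_y)}{D_y}\sim\bigl(|\Sel_2(E)|-3\bigr)\frac{(e^\gamma\log y)^{3/8}}{\Gamma(5/8)},
\]
where $\gamma$ is Euler's constant. In particular, $c(\CF_y)\neq0$ for all large $y$.
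\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:low}
Let $\CF$ be one of the families with $c(\CF)\ne0$ given by Theorem~\ref{thm:low}. There are a constant $B\ne0$ and a parity such that, for every $r$ of that parity,
\[
\CE_\CF(r,X)\sim B\,\pi(r)(3-2^r)\frac{X}{(\log X)^{3/8}} .
\]
For $\CF_y$, the parity is that of $s(1)$.
\end{corollary}

In these families, therefore, the first part of Question~\ref{Q} has a negative answer and the second a positive one.

\begin{remark}
The group $\Sel_{2^\infty}(E^d)$ is trivial exactly when $s(d)=0$. If $\Sel_2(E)=0$ and $y$ is large, the Selmer analogue of the conjecture of Xu and Zhu thus fails in $\CF_y$ for the trivial group. The conjectural bound $O(X^{3/4+\varepsilon})$ recalled in \cite[Remark 3]{XZ} concerns twists of Mordell-Weil rank at least $2$ and is not affected. We make no claim about class groups. We also do not prove that $c(\CF)\ne0$ when $\CF$ is the set of all squarefree integers, with no prime excluded.
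\end{remark}

\subsection{Markov chains in the natural ordering}
The algebraic input is the Markov chain of \cite{KMR14}. Applying the Chebotarev theorem to each twist separately forces each new prime to be much larger than the earlier ones. We instead average over the earlier primes by the large sieve, and need only that the new prime is the largest. The rank distribution, averaged over local conditions, then becomes the Dirichlet convolution of a function with very small partial sums and an operator-valued multiplicative function. The Selberg-Delange theorem evaluates its mean.

Section~\ref{sec:spec} treats the chain, Section~\ref{sec:sel} proves the character sum estimate, and Section~\ref{sec:rank} proves the theorems. We write $P^+(n)$ for the largest prime factor of $n$, with $P^+(1)=1$. The functions $\omega(n)$ and $\Omega(n)$ count prime factors without and with multiplicity.

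\section{Spectral expansion of the alternating Markov chain}\label{sec:spec}
Let $J$ be the transition matrix on $\BZ_{\ge0}$ with
\[
J(r,r+1)=2^{-r},\qquad J(r,r-1)=1-2^{-r}.
\]
This is the Lagrangian operator of \cite{KMR14}. On the odd and even states, $J^2$ is the chain $P_{\mathrm{alt}}$ and $Q_{\mathrm{alt}}$ of \cite{XZ} over $\BF_2$, respectively. The spectrum is determined there in a Hilbert space. Our initial vectors are not known to lie in that space, so we use the norms
\[
\|\mu\|_k=\sum_{r\ge0}2^{kr}|\mu(r)|,\qquad k=0,1,2,\dots.
\]
In this section $\mu$ is a row vector for which all these norms are finite. We write $\delta_r$ for the point mass at $r$, and $\langle\mu,f\rangle=\sum_r\mu(r)f(r)$.

The function $\Phi_\mu(x)=\sum_r\mu(r)x^r$ is entire, and
\begin{equation}\label{eq:gen}
\Phi_{\mu J}(x)=x^{-1}\Phi_\mu(x)+(x-x^{-1})\Phi_\mu(x/2).
\end{equation}
We have $\|\mu J\|_0\le\|\mu\|_0$. Applying \eqref{eq:gen} to $|\mu|$ gives $\|\mu J\|_k\le2^{-k}\|\mu\|_k+2^k\|\mu\|_{k-1}$ for $k\ge1$. Induction on $k$, followed by Cauchy's estimates, yields
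\begin{equation}\label{eq:bdd}
\|\mu J^n\|_k\ll_k\|\mu\|_k,\qquad
\|\mu F(J)\|_k\ll_{k,\varepsilon}\|\mu\|_k\max_{|w|\le1+\varepsilon}|F(w)|
\end{equation}
for all $n\ge0$ and all entire $F$. Put $f(r)=2^r-3$ and $f^-(r)=(-1)^rf(r)$. Taking $x=\pm1,\pm2$ in \eqref{eq:gen} gives
\begin{equation}\label{eq:eig}
\langle\mu J,f\rangle=\tfrac12\langle\mu,f\rangle,\qquad
\langle\mu J,f^-\rangle=-\tfrac12\langle\mu,f^-\rangle .
\end{equation}
We also use Euler's identities \cite[Section 1.3]{GR}. With $\eta_i=\prod_{j=1}^i(1-2^{-j})$, they read
\begin{equation}\label{eq:euler}
\Phi_\pi(x)=\pi(0)\prod_{i\ge0}(1+2^{-i}x),\qquad
\mathsf e(x):=\prod_{i\ge0}(1-2^{-i}x)^{-1}=\sum_{i\ge0}\frac{x^i}{\eta_i}\quad(|x|<1).
\end{equation}

\begin{lemma}\label{lem:spec}
There are numbers $b_j$, depending on $\mu$, such that for all $k,l\ge0$ and $T\ge1$,
\[
\Bigl\|\mu\,T^{\tau(J)}-\sum_{j<l}b_jT^{\tau(2^{-j})}\varphi_j\Bigr\|_k\ll_{\mu,k,l}T^{\tau(2^{-l})}.
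\]
\end{lemma}

\begin{proof}
Let $\Pi(x)=\prod_{i\ge0}(1-4^{-i}x^2)$, and expand $\Psi=\Phi_\mu/\Pi$ at the origin as $\sum_i u_ix^i/\eta_i$. Since $\Pi(x)=(1-x^2)\Pi(x/2)$, formula \eqref{eq:gen} shows that $J$ replaces $\Psi(x)$ by $(\Psi(x)-\Psi(x/2))/x$. In other words, it replaces $(u_i)$ by $(u_{i+1})$.

By \eqref{eq:euler}, $\Pi(x)\mathsf e(2^{-j}x)$ is a constant multiple of $\Phi_{\varphi_j}(x)$. Hence $\varphi_jJ=2^{-j}\varphi_j$. Likewise $\mathsf e(-2^{-j}x)$ corresponds to the vector $\varphi_j^-(r)=(-1)^r\varphi_j(r)$, with eigenvalue $-2^{-j}$.

The function $\Psi$ has at most simple poles, at the points $\pm2^i$ with $i\ge0$. The poles of $\mathsf e(\pm2^{-j}x)$ are simple and lie at $\pm2^i$ with $i\ge j$. So we can remove the poles of $\Psi$ in increasing order by subtracting multiples of these functions. Once this is done for $j\le k+l+1$, the remainder $\sum_i v_ix^i/\eta_i$ is holomorphic for $|x|<2^{k+l+2}$. Thus $v_i\ll2^{-(k+l+1)i}$, and $\sum_i2^{ki}|v_{i+n}|/\eta_i\ll2^{-ln}$. Multiplication of power series by $\Pi$ is bounded for $\|\cdot\|_k$. We obtain numbers $b_j,b_j^-$, independent of $k$ and $l$, with
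\[
\Bigl\|\mu J^n-\sum_{j<l}2^{-jn}\bigl(b_j\varphi_j+(-1)^nb_j^-\varphi_j^-\bigr)\Bigr\|_k\ll2^{-ln}\qquad(n\ge0).
\]
Sum this against the Taylor coefficients of $w\mapsto T^{\tau(w)}$, which are nonnegative. The terms containing $\varphi_j^-$ go into the error, because $\tau(-2^{-j})<1/3<\tau(2^{-l})$.
\end{proof}

\section{Selmer structures and character sums}\label{sec:sel}
\subsection{Local conditions}
Put $M=E[2]$, which we identify with the $2$-torsion of every twist, and $V_v=H^1(\BQ_v,M)$. For $u\in\BQ_v^\times$, let $W_v(u)\subset V_v$ be the Kummer image of $E^u(\BQ_v)$. Fix a finite set $\Sigma$ of places containing $2$, $\infty$ and the bad primes. For a positive squarefree $m$ prime to $\Sigma$, let $H_m\subset H^1(\BQ,M)$ be the finite group of classes unramified outside $\Sigma$ and $m$. Put $V_\Sigma=\bigoplus_{v\in\Sigma}V_v$ and $V_m=\bigoplus_{p\mid m}V_p$.

A subspace of a quadratic space is \emph{Lagrangian} if it equals its orthogonal complement and the form vanishes on it. We use the following facts from \cite[Section 4]{PR}, \cite[Sections 3 and 5]{KMR13} and \cite[Sections 5 and 6]{KMR14}.
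\begin{enumerate}
\item[(a)] There are quadratic forms $Q_v:V_v\to\BF_2$, inducing the local Tate pairings, for which every $W_v(u)$ is Lagrangian.
\item[(b)] Let $p$ be an odd good prime, and let $U_p\subset V_p$ be the unramified subspace. Then $\dim V_p=2t(p)$. For a unit $u$, we have $W_p(u)=U_p$ and $W_p(pu)\cap U_p=0$. If $t(p)=2$, the two square classes of units $u$ give distinct spaces $W_p(pu)$.
\item[(c)] The image of $H_m$ in $V_\Sigma\oplus V_m$ is Lagrangian for $\sum_vQ_v$.
\end{enumerate}

Since $H^1(G,M)=0$, a nonzero class in $H^1(\BQ,M)$ restricts to a nonzero homomorphism on the absolute Galois group $G_K$. It is therefore locally nonzero at some prime. The kernel of $H_1\to V_\Sigma$ is finite and can only shrink as $\Sigma$ grows, so we may assume that it is zero. We then regard $H_m$ as a subspace of $V_\Sigma\oplus V_m$. By (c), $\dim H_m=\dim H_1+t(m)$, whence
\begin{equation}\label{eq:ram}
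H_m/H_1\simeq\bigoplus_{p\mid m}V_p/U_p .
\end{equation}

Let $q$ be divisible by $8$ and by the bad primes, with all its prime factors in $\Sigma$. Let $N$ be divisible by all primes in $\Sigma$. For $(a,q)=1$, put
\[
\CF(a,q,N)=\{d>0\text{ squarefree}:\ d\equiv a\bmod q,\ (d,N)=1\}.
\]
It suffices to prove Theorem~\ref{thm:exp} for these families. Indeed, given $\CF$ of modulus $q_0$, let $\Sigma$ contain the primes dividing $q_0$. Take for $N$ the product of the primes in $\Sigma$, and put $q=4Nq_0$. Then
\begin{equation}\label{eq:dec}
\CF=\bigsqcup_{(d_0,a)}d_0\,\CF(a,q,N)
\end{equation}
for finitely many pairs, where $d_0$ is a positive or negative divisor of $N$. Each curve $E^{d_0}$ has the same module $M$ and has good reduction outside $\Sigma$.

Fix $a$ and $q$. For $v\in\Sigma$, the space $W_v=W_v(d)$ is the same for all $d\in\CF(a,q,N)$. From now on $m,d,n,b$ denote positive integers prime to $\Sigma$, with $m$ and $d$ squarefree. Unless stated otherwise, $p$ denotes a prime outside $\Sigma$.

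For a vector of signs $\sigma=(\sigma_p)_{p\mid m}$, let $S(m,\sigma)\subset H_m$ be cut out by the conditions $W_v$ at $v\in\Sigma$ and $W_p(pu)$ at $p\mid m$, where $\leg up=\sigma_p$. Write $s(m,\sigma)$ for its dimension. For $m=1$ we write $S(1)$ and $s_0$. Then
\begin{equation}\label{eq:true}
s(d)=s(d,\sigma(d))\quad\text{for }d\in\CF(a,q,N),\qquad\text{where }\sigma_p(d):=\leg{d/p}{p}.
\end{equation}

\subsection{Adding one prime}
For $t=0,1,2$, fix a subgroup $G_t\subset G$ of order $3,2,1$, respectively. Let $F_t$ be its fixed field and $M_t$ the space of $G_t$-coinvariants of $M$, which has dimension $t$. Let $\CP_t$ be the set of degree one primes of $F_t$ that are inert in $K$ and do not lie over $\Sigma$. They lie over the primes with $t(p)=t$, and each such $p$ has $2,1,6$ of them above it, respectively.

A class $\alpha\in H_m$ induces a homomorphism $G_{F_t}\to M_t$. For $\fp\in\CP_t$ over $p\nmid m$, evaluation at Frobenius defines
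\[
\loc_\fp\in\Hom(H_m,M_t).
\]
This is the localization $H_m\to U_p$ followed by an isomorphism $U_p\simeq M_t$. Each $\beta\in H_m\otimes M_t^\vee$ defines a Hecke character $\chi_\beta$ of $F_t$ of order at most $2$, with $\chi_\beta(\fp)=(-1)^{\beta(\loc_\fp)}$.

Part (1) of the next lemma is due to Klagsbrun, Mazur and Rubin \cite[Sections 7 and 9]{KMR14}. Part (2) is a form of Smith's description of Selmer groups by classes, spins and symbols \cite[Proposition 4.8]{Sm1}. We include the proofs.

\begin{lemma}\label{lem:add}
Let $r=s(m,\sigma)$, let $\fp\in\CP_t$ lie over $p\nmid m$, and put $s_\pm=s(mp,(\sigma,\pm1))$.
\begin{enumerate}
\item We have $s_\pm\le r+t$ and $s_\pm\equiv r+t\pmod 2$, and $s_+=s_-$ if $t<2$. Moreover $\frac12(\delta_{s_+}+\delta_{s_-})=\Theta(\loc_\fp)$, where $\Theta$ is a function on $\Hom(H_m,M_t)$ depending only on $m,\sigma,t$. Its values are probability measures on $[0,r+t]$, and its mean is $\delta_rJ^t$.
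\item The set $\CP_2$ can be divided into finitely many \emph{types}, independently of $m$ and $\sigma$, with the following properties. The type determines $p\bmod4$, and $s_+,s_-$ depend on $\fp$ only through its type and $\loc_\fp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $W\subset V_\Sigma\oplus V_m$ be the sum of the conditions defining $S(m,\sigma)$, and let $W_\pm$ be the two conditions at $p$. Put $S'=H_{mp}\cap(W\oplus V_p)$, and let $\Lambda$ be its projection to $V_p$. By (a) and (c), $Q_p$ vanishes on $\Lambda$ and $S'^\perp=H_{mp}+W$. An element of $V_p$ lies in $H_{mp}+W$ exactly when it lies in $\Lambda$. Hence $\Lambda$ is Lagrangian. The three Selmer groups are the preimages in $S'$ of $U_p$ and $W_\pm$, so
\[
s_\pm=r-j+\dim(\Lambda\cap W_\pm),\qquad j:=\dim(\Lambda\cap U_p)=\dim\loc_\fp(S(m,\sigma)).
\]

The case $t=0$ is trivial. If $t=1$, the only Lagrangians are $U_p$ and $W_+=W_-$. Thus $s_\pm=r+1$ if $j=0$, and $s_\pm=r-1$ if $j=1$. A uniform linear map has $j=0$ with probability $2^{-r}$.

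If $t=2$, there are six Lagrangians, in two rulings of three. Distinct members of one ruling are transverse, and members of different rulings meet in a line. By (b), one ruling is $\{U_p,W_+,W_-\}$. Hence $s_\pm=r-2$ if $j=2$, $s_\pm=r$ if $j=1$, and $\{s_+,s_-\}=\{r,r+2\}$ if $j=0$. A uniform map has $j=2$ with probability $(1-2^{-r})(1-2^{1-r})$ and $j=0$ with probability $4^{-r}$. The mean is therefore $\delta_rJ^2$.

(2) For each $\fp$, extend $U_p\simeq M$ to an isomorphism $V_p\simeq M\oplus M$. Let the type consist of $p\bmod4$ and the following data in these coordinates: the form $Q_p$, the spaces $W_\pm$, and the subspace $H_p\subset V_\Sigma\oplus M^2$. There are finitely many possibilities.

It suffices to recover the subspace $H_{mp}\subset V_\Sigma\oplus V_m\oplus M^2$. By \eqref{eq:ram}, $H_{mp}=H_m+H_p$. The image of $H_m$ is determined by $\loc_\fp$. For an element of $H_p$, the component in $V_m$ is unramified. By \eqref{eq:ram} and local duality, this component is determined by its pairings with $H_m$. By (c), these pairings are determined by the components in $V_\Sigma\oplus M^2$. So the image of $H_p$ is determined as well.
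\end{proof}

For $e\mid m$, define
\[
\rho_e(m)=2^{-\omega(m)}\sum_\sigma\delta_{s(m,\sigma)}\prod_{p\mid e}\sigma_p,\qquad \rho(m)=\rho_1(m).
\]
Then $\rho_e(m)=0$ unless $t(p)=2$ for all $p\mid e$. The probability measure $\rho(m)$ is supported on the integers $r\le s_0+t(m)$ with $r\equiv s_0+t(m)\pmod2$. Fourier expansion on $\Hom(H_m,M_t)$ turns Lemma~\ref{lem:add} into the following formulas, valid for $e\mid m$ and $\fp$ over $p\nmid m$:
\begin{align}
\rho_e(mp)&=\sum_{\beta\in H_m\otimes M_t^\vee}g_t(m,e,\beta)\chi_\beta(\fp)&&(\fp\in\CP_t),\label{eq:F1}\\
\rho_{ep}(mp)&=\sum_{\beta\in H_m\otimes M^\vee}g'_\kappa(m,e,\beta)\chi_\beta(\fp)&&(\fp\in\CP_2\text{ of type }\kappa).\label{eq:F2}
\end{align}
For \eqref{eq:F2}, the function being expanded is set to zero on maps that do not occur as $\loc_\fp$ within the type. All coefficients have $\|\cdot\|_k$-norm $O_k(4^{k\omega(m)})$, and
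\begin{equation}\label{eq:const}
g_t(m,1,0)=\rho(m)J^t .
\end{equation}

\subsection{Character sums}
Fix $t$. Let $\Xi_m$ be the set of pairs $\xi=(\beta,e)$ with $\beta\in H_m\otimes M_t^\vee$ and $e\mid m$, so that $|\Xi_m|\ll32^{\omega(m)}$. Let $\chi_\xi$ be the primitive Hecke character of $F_t$ with $\chi_\xi(\fp)=\chi_\beta(\fp)\leg{\Nm\fp}{e}$ for $\fp$ prime to $\Sigma$ and $m$. The \emph{level} $\lev(\xi)$ is the least $m$ with $\xi\in\Xi_m$, and it divides every other such $m$. The conductor of $\chi_\xi$ has norm $O(\lev(\xi)^6)$. From now on, $\psi$ denotes a Dirichlet character modulo $q$.

\begin{lemma}\label{lem:char}
If $\xi\ne(0,1)$, then $\chi_\xi\psi$ is nontrivial on $G_K$. In particular, distinct pairs $\xi$ give distinct characters.
\end{lemma}

\begin{proof}
Let $Y=\Hom(G_K,\BF_2)$. Restriction embeds $H_m$ in $\Hom_G(M^\vee,Y)$. Since $M$ is absolutely irreducible, evaluation embeds $H_m\otimes M^\vee$ in $Y$. The image is a sum of copies of $M^\vee$, so it has no nonzero $G$-invariants. If $\chi_\xi\psi$ is trivial on $G_K$, then $\chi_\beta|_{G_K}$ is $G$-invariant, and so $\beta=0$. The character $\leg{\cdot}{e}\psi$ then factors through $G$. It is thus unramified outside $\Sigma$, which forces $e=1$. The last assertion follows because $\xi\mapsto\chi_\xi$ is a homomorphism, with $e$ taken modulo squares.
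\end{proof}

We need two classical estimates for a nonprincipal narrow ray class character $\chi$ modulo $\mathfrak f$ of a fixed field of degree at most $6$. The first is a weak form of Landau's bound \cite{La}:
\begin{equation}\label{eq:landau}
\sum_{\Nm\fa\le x}\chi(\fa)\ll\Nm\mathfrak f\cdot x^{5/7}.
\end{equation}
The second is the Siegel-Walfisz theorem for number fields \cite{Mi}. For any fixed $A,A'>0$,
\begin{equation}\label{eq:SW}
\sum_{\Nm\fp\le x}\chi(\fp)\ll x(\log x)^{-A}\qquad\text{if }\Nm\mathfrak f\le(\log x)^{A'}.
\end{equation}

\begin{lemma}\label{lem:sieve}
Given $A,B\ge1$, there is an $A'$ with the following property. For $P\ge3$ and any function $\lambda$ on $\CP_t$ with $|\lambda|\le1$, put
\[
D(\xi)=\max_I\Bigl|\sum_{\fp\in\CP_t,\ \Nm\fp\in I}\lambda(\fp)\chi_\xi(\fp)\Bigr|,
\]
where $I$ runs over the subintervals of $(P,2P]$. Then
\[
\sum_{P^+(m)\le2P}\frac{B^{\omega(m)}}{m}\sum_{\substack{\xi\in\Xi_m\\ \lev(\xi)>(\log P)^{A'}}}D(\xi)\ll_{A,B}\frac{P}{(\log P)^A}.
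\]
If $\lambda(\fp)=\psi(\Nm\fp)$, the same bound holds with the inner sum taken over all $\xi\ne(0,1)$ in $\Xi_m$.
\end{lemma}

\begin{proof}
We use the classical device of applying the large sieve to a high power of a sum over primes. Put $\CL=\log P$, which we may assume large. Give a pair $\xi$ of level $n$ the weight $w(\xi)=B^{\omega(n)}/n$ if $P^+(n)\le2P$, and weight zero otherwise. Summing over $m/n$ first bounds the left side by $O(\CL^B\sum_\xi w(\xi)D(\xi))$, with the same restriction on $\xi$. We have
\[
D(\xi)\ll P,\qquad\sum_\xi w(\xi)\ll\CL^{32B},\qquad\sum_\xi w(\xi)\lev(\xi)^{1/\CL}\ll\CL^{O(B)} .
\]
By the last bound, levels exceeding $\exp(\CL^2)$ contribute only $\CL^{O(B)}$.

Let $T=\lceil\CL^{A+33B}\rceil$. Call $\xi$ \emph{bad} if, for some integer $1\le i\le T$, the sum over $I=(P,P+iP/T]$ exceeds $P/T$ in absolute value. Every other $\xi$ has $D(\xi)\ll P/T$, and these contribute $O(P\CL^{-A})$.

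We now count the bad $\xi$ of level at most $Y$, for $2\le Y\le2\exp(\CL^2)$. There are $O(Y^2)$ pairs of level at most $Y$. Let $x\ge Y^{49}$, and consider the vectors $(\chi_\xi(\fa))_{\Nm\fa\le x}$. By Lemma~\ref{lem:char} and \eqref{eq:landau}, their Gram matrix has absolute row sums $\ll x+Y^{14}x^{5/7}\ll x$. Hence, for any coefficients $c(\fa)$,
\begin{equation}\label{eq:LS}
\sum_{\lev(\xi)\le Y}\Bigl|\sum_{\Nm\fa\le x}c(\fa)\chi_\xi(\fa)\Bigr|^2\ll x\sum_\fa|c(\fa)|^2 .
\end{equation}
Let $k$ be the least integer with $P^k\ge Y^{49}$, so that $1\le k\ll\CL$. Apply \eqref{eq:LS}, with $x=(2P)^k$, to the $k$-th power of each of the $T$ sums. The coefficients satisfy $|c(\fa)|\le k!$ and $\sum|c(\fa)|\le(12P)^k$. Since $24kT^2\le P^{1/98}$ for large $P$, the number of bad pairs is
\[
\ll T(24kT^2)^k\ll\CL T^3P^{(k-1)/98}\le\CL T^3Y^{1/2}.
\]
As $B^{\omega(n)}\ll n^{1/4}$, the bad pairs with level in $(Y/2,Y]$ have total weight $O(\CL T^3Y^{-1/4})$. Those of level above $\CL^{A'}$ therefore contribute $O(PT^3\CL^{B+1-A'/4})$. This is acceptable when $A'$ is large enough.

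Finally, let $\lambda=\psi\circ\Nm$, $\xi\ne(0,1)$ and $\lev(\xi)\le\CL^{A'}$. Detect the inert primes by characters of the cyclic group $G_t$. By Lemma~\ref{lem:char}, all the resulting twists of $\chi_\xi\lambda$ are nonprincipal. Primes of higher degree contribute $O(P^{1/2})$. So \eqref{eq:SW} gives $D(\xi)\ll P/T$, which proves the last assertion.
\end{proof}

\begin{remark}
The types in Lemma~\ref{lem:add} involve spin symbols, which are not expected to be governed by Chebotarev conditions \cite[Section 10]{FIMR}. Since $\lambda$ is arbitrary in Lemma~\ref{lem:sieve}, we need no information about their distribution.
\end{remark}

\section{Rank distribution of quadratic twists}\label{sec:rank}
In this section, estimates for vectors are taken in the norm $\|\cdot\|_k$ for an arbitrary fixed $k$. The constant $A$ is arbitrarily large and $\varepsilon>0$ is arbitrarily small. Implied constants may depend on $k,A,\varepsilon,E,\Sigma,q$ and $N$.

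We use the Selberg-Delange theorem in the following form \cite[Theorem 13.2]{Ko}. Let $g$ be multiplicative and supported on squarefree integers, with $|g(p)|\le4$. Suppose that $\sum_{p\le x}g(p)\log p=\kappa x+O_A(x(\log x)^{-A})$ for all $A$. Then
\begin{equation}\label{eq:SD}
\sum_{1\le i\le x}g(i)=\frac{x(\log x)^{\kappa-1}}{\Gamma(\kappa)}\prod_{\text{all }p}\Bigl(1+\frac{g(p)}p\Bigr)\Bigl(1-\frac1p\Bigr)^\kappa+O\bigl(x(\log x)^{\mathrm{Re}\,\kappa-2}\bigr).
\end{equation}
The implied constant depends only on those in the hypothesis.

\subsection{Averaged case}
For $p\nmid m$, put $R(m,p)=\rho(mp)-\rho(m)J^{t(p)}$. By \eqref{eq:F1} and \eqref{eq:const}, only characters $\chi_\beta$ with $\beta\neq0$ occur in $R(m,p)$. Lemma~\ref{lem:sieve} gives
\begin{equation}\label{eq:R}
\sum_{P^+(m)\le2P}\frac{2^{\omega(m)}}m\max_{I\subset(P,2P]}\Bigl\|\sum_{p\in I,\ p>P^+(m)}\psi(p)R(m,p)\Bigr\|_k\ll\frac P{(\log P)^A}.
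\end{equation}
Extend $\rho$ by zero to integers that are not squarefree, and define
\[
h(n)=\sum_{mb=n}\rho(m)(-1)^{\Omega(b)}J^{t(b)}.
\]
By \eqref{eq:bdd}, $\|h(n)\|_k\ll B^{\omega(n)}$ with $B=1+4^k$. Dirichlet inversion gives
\begin{equation}\label{eq:conv}
\rho(n)=\sum_{b\mid n,\ b\text{ squarefree}}h(n/b)J^{t(b)}.
\end{equation}
If $p\nmid n$, then separating the terms of $h(np)$ according to whether $p$ divides $m$ or $b$ gives
\begin{equation}\label{eq:hp}
h(np)=\sum_{mb=n}R(m,p)(-1)^{\Omega(b)}J^{t(b)} .
\end{equation}

\begin{lemma}\label{lem:h}
For $x\ge3$, we have $\sum_{n\le x,\,(n,N)=1}\psi(n)h(n)\ll x(\log x)^{-A}$. If $N$ is the product of all primes up to $y$, the implied constant does not depend on $y$.
\end{lemma}

\begin{proof}
Let $z=\exp(\sqrt{\log x})$. By Rankin's trick,
\begin{equation}\label{eq:smooth}
\sum_{n\le x,\ P^+(n)\le z}B^{\omega(n)}\ll x^{1-1/\log z}(\log z)^{O(B)}\ll x(\log x)^{-A}.
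\end{equation}
Integers divisible by the square of a prime exceeding $z$ contribute $O(x(\log x)^B/z)$.

For the remaining integers, apply \eqref{eq:hp} with $p$ the largest prime factor. Split into ranges $p\in(P,2P]$ with $z\le P\le x$. For fixed $m$ and $b$, the prime $p$ runs over an interval. The condition $p\nmid N$ is automatic for large $x$. If $N$ is the product of the primes up to $y$, this condition only shortens the interval, whatever the size of $y$. There are at most $x/(mP)$ values of $b$. By \eqref{eq:bdd} and \eqref{eq:R}, each of the $O(\log x)$ ranges contributes $O(x(\log z)^{-A})$. Since $A$ is arbitrary, the lemma follows.
\end{proof}

We may therefore define
\[
\nu_N=\sum_{(n,N)=1}\frac{h(n)}n,\qquad
C_N(w)=\frac1{\Gamma(\tau(w))}\prod_{\text{all }p}\Bigl(1+\frac{\mathbf 1_{p\nmid N}\,w^{t(p)}}p\Bigr)\Bigl(1-\frac1p\Bigr)^{\tau(w)},
\]
with the terms taken in increasing order. The series converges in every norm. By the Chebotarev theorem, the product converges locally uniformly. Thus $C_N$ is entire and $C_N(1/2)>0$. Let $\chi_\Delta$ be the character modulo $q$ of the quadratic field $F_0$, so that $\chi_\Delta(d)=(-1)^{t(d)}$.

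\begin{theorem}\label{thm:avg}
We have
\[
\sum_{d\le X,\ (d,N)=1}\rho(d)=X\nu_NC_N(J)(\log X)^{\tau(J)-1}+O\bigl(X(\log X)^{-1+\varepsilon}\bigr).
\]
If $\psi$ is neither principal nor $\chi_\Delta$, the corresponding sum of $\psi(d)\rho(d)$ is $O(X(\log X)^{-1+\varepsilon})$.
\end{theorem}

\begin{proof}
Let $Z(x,w)$ be the sum of $\psi(b)w^{t(b)}$ over the squarefree $b\le x$ prime to $N$. By \eqref{eq:conv}, the sum to be evaluated is $\sum_{(n,N)=1}\psi(n)h(n)Z(X/n,J)$. Put $Y=\exp((\log X)^\varepsilon)$. In the range $n>Y$ we sum over $n$ first. By Lemma~\ref{lem:h} and \eqref{eq:bdd}, this range contributes
\[
\ll\sum_{b\le X}\frac{X}{b(\log Y)^A}\ll\frac X{\log X}
\]
for $A$ large enough.

Let $n\le Y$, and suppose first that $\psi$ is principal. For $|w|\le1+\varepsilon$, the Chebotarev theorem verifies the hypothesis of \eqref{eq:SD} uniformly, with $\kappa=\tau(w)$. As $|\tau(w)|\le1+\varepsilon$, we get
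\[
Z(X/n,w)=\frac Xn\Bigl(C_N(w)(\log X)^{\tau(w)-1}+O\bigl((\log X)^{2\varepsilon-1}\bigr)\Bigr).
\]
The error is entire in $w$, so \eqref{eq:bdd} allows us to substitute $J$ for $w$. Moreover,
\[
\sum_{n\le Y}\frac{\|h(n)\|_k}n\ll(\log X)^{B\varepsilon},\qquad
\sum_{n\le Y,\ (n,N)=1}\frac{h(n)}n=\nu_N+O\Bigl(\frac1{\log X}\Bigr).
\]
The operator $(\log X)^{\tau(J)-1}$ is a convex combination of powers of $J$, so it is bounded uniformly in $X$. The first assertion follows after renaming $\varepsilon$.

If $\psi$ is neither principal nor $\chi_\Delta$, it is nontrivial on $G_K$. Then $\psi(p)$ has mean zero on each Frobenius class of $K$. The same argument applies with $\kappa=0$, for which the main term in \eqref{eq:SD} vanishes.
\end{proof}

\subsection{Arithmetic case}
We now replace the average over $\sigma$ by the actual signs in \eqref{eq:true}.

\begin{theorem}\label{thm:arith}
For every $\psi$ modulo $q$,
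\[
\sum_{d\le X,\ (d,N)=1}\psi(d)\bigl(\delta_{s(d,\sigma(d))}-\rho(d)\bigr)\ll X(\log X)^{-5/6+\varepsilon}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:smooth}, we may restrict all sums to $d=mp$ with $p=P^+(d)>\exp(\sqrt{\log X})$. Fourier inversion in $\sigma$ gives $\delta_{s(d,\sigma(d))}=\rho'(d)+\rho''(d)$, where
\[
\rho'(d)=\sum_{e\mid m}\rho_e(d)\prod_{p'\mid e}\sigma_{p'}(d),\qquad
\rho''(d)=\leg mp\sum_{e\mid m}\rho_{ep}(d)\prod_{p'\mid e}\sigma_{p'}(d).
\]
The vector $\rho'(d)$ is the probability measure obtained by averaging over the sign at $p$ alone. Thus $|\rho''(d)|\le\rho'(d)$ in each coordinate. The product over $p'\mid e$ equals $\leg pe$ times a sign depending only on $m$ and $e$.

By \eqref{eq:F1}, $\rho'(d)-\rho(d)$ is a combination of the characters $\chi_{(\beta,e)}(\fp)$ with $e>1$. In a range $p\in(P,2P]$ we have $1\le X/(mP)$, so the last assertion of Lemma~\ref{lem:sieve} bounds its contribution by $O(X(\log P)^{-A})$. Summing over the ranges, and using that $A$ is arbitrary, we obtain
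\[
\sum_d\psi(d)\bigl(\rho'(d)-\rho(d)\bigr)\ll X/\log X .
\]
Take $\psi$ principal. Positivity and Theorem~\ref{thm:avg} then give
\begin{equation}\label{eq:mom}
\sum_d\|\rho'(d)\|_k\ll_kX\qquad\text{for every }k.
\end{equation}

It remains to bound the sum of $\psi(d)\rho''(d)$. Let $d_*$ be the product of the primes $p'\mid d$ with $t(p')<2$. A term of $\rho''(d)$ vanishes unless $t(p)=2$ and $d_*\mid m/e$. Fix a type, and use \eqref{eq:F2} and quadratic reciprocity. The characters that occur are $\chi_{(\beta,m/e)}$, and their levels are at least $d_*$. Apply the first assertion of Lemma~\ref{lem:sieve}, with $\lambda$ equal to $\psi\circ\Nm$ times the indicator function of the type. For a suitable $A'$, the integers with $d_*>(\log X)^{A'}$ contribute $O(X/\log X)$. Note that this condition involves only $m$.

Let $\mathcal B$ be the set of the remaining $d$. By \eqref{eq:SD}, there are $O(x(\log x)^{-5/6})$ squarefree integers up to $x$ composed of primes with $t(p)=2$. Summing over $d_*$ gives
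\[
|\mathcal B|\ll X(\log X)^{-5/6}\log\log X .
\]
For any integer $i\ge1$, H\"older's inequality and \eqref{eq:mom} give
\[
\sum_{d\in\mathcal B}\|\rho''(d)\|_k\le|\mathcal B|^{1-1/i}\Bigl(\sum_d\|\rho'(d)\|_{ki}\Bigr)^{1/i}\ll_i|\mathcal B|^{1-1/i}X^{1/i}.
\]
Taking $i$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
By \eqref{eq:dec}, we may take $\CF=\CF(a,q,N)$. Detect the congruence by characters, and apply \eqref{eq:true} and Theorems~\ref{thm:avg} and~\ref{thm:arith}. Only the principal character and $\chi_\Delta$ give main terms. On the support of $\rho(d)$ we have $\chi_\Delta(d)=(-1)^{r-s_0}$. Therefore, up to a vector of norm $O(X(\log X)^{-5/6+\varepsilon})$, the vector $\CN_\CF(\cdot,X)$ has coordinates
\begin{equation}\label{eq:main}
\frac{1+\chi_\Delta(a)(-1)^{r-s_0}}{\phi(q)}\,X\Bigl(\nu_NC_N(J)(\log X)^{\tau(J)-1}\Bigr)(r).
\end{equation}
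Since $\theta_l<2/3$, part (1) follows from Lemma~\ref{lem:spec} with $\mu=\nu_NC_N(J)$ and $T=\log X$. The leading constants are those in \eqref{eq:PR}, because $\pi$ has mass one on each parity.

Now pair \eqref{eq:main} with $f$ and use \eqref{eq:eig}. The eigenvalue $-1/2$ contributes $O(X(\log X)^{-7/8})$, as $\tau(-1/2)=1/8$. The eigenvalue $1/2$ gives the formula in part (2), with the constant
\begin{equation}\label{eq:c}
c(\CF)=\frac{C_N(1/2)}{\phi(q)}\langle\nu_N,f\rangle .
\end{equation}
By \eqref{eq:euler}, the sums of $\varphi_0f$ and $\varphi_1f$ over either parity are $0$ and $-3$, respectively. Comparison with part (1) shows that the constant \eqref{eq:c} equals $-3(c_1^++c_1^-)$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We begin with (2). Take $a=1$ and $q=8N_E$, and fix $\Sigma$. For large $y$, let $N$ be the product of the primes up to $y$. Then $\CF_y=\CF(1,q,N)$ and $S(1)=\Sel_2(E)$. Apart from $n=1$, every integer prime to $N$ exceeds $y$. The uniform bound in Lemma~\ref{lem:h} and partial summation give $\nu_N=\delta_{s_0}+O(1/\log y)$. Thus
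\[
\langle\nu_N,f\rangle\to|\Sel_2(E)|-3,
\]
which is nonzero because $|\Sel_2(E)|$ is a power of $2$. By Mertens' theorem,
\[
C_N(1/2)\sim\frac{(e^\gamma\log y)^{-5/8}}{\Gamma(5/8)},\qquad
D_y=\frac{C_N(1)}{\phi(q)}\sim\frac{(e^\gamma\log y)^{-1}}{\phi(q)} .
\]
Now (2) follows from \eqref{eq:c}.

\medskip
For (1), note that $\CF$ has positive density. By Theorem~\ref{thm:exp}, it contains some $d_1$ with $\Sel_2(E^{d_1})\ne0$. Form the decomposition \eqref{eq:dec} with $\Sigma$ containing the primes dividing $d_1$. The pair $(d_1,1)$ occurs in it, and for this piece $S(1)=\Sel_2(E^{d_1})$. All pieces have the same groups $H_m$ and the same function $C_N$.

Let $\tilde h(n)$ be the sum of $\langle h(n),f\rangle$ over the pieces. For a prime $\ell\notin\Sigma$, formula \eqref{eq:c} gives
\[
c(\CF\setminus\ell\BZ)=\frac{C_{N\ell}(1/2)}{\phi(q)}(u-u_\ell),\qquad
u=\sum_n\frac{\tilde h(n)}n,\quad u_\ell=\sum_{\ell\mid n}\frac{\tilde h(n)}n .
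\]
We must show that $u_\ell\ne u$ infinitely often. Take $t=1$, so that $M_1^\vee=\BF_2$. For a prime $\ell$ with $t(\ell)=1$, let $\fl$ be the unique member of $\CP_1$ above it. For $\alpha\in H_1$ and large $L$, consider
\[
U_\alpha(L)=\sum_{L<\ell\le2L,\ t(\ell)=1}\chi_\alpha(\fl)u_\ell .
\]
Expand each $u_\ell$ and put $p=P^+(n)$, so that $p>L$. We divide the pairs $(\ell,n)$ into three classes.

First, the pairs with $p^2\mid n$ contribute $\ll\sum_{p>L}(\log p)^{O(1)}p^{-2}\ll L^{-1/2}$ in absolute value.

Second, suppose that $p^2\nmid n$ and $p\ne\ell$. Truncate the series at $n\le x$, and use \eqref{eq:hp} to write $n=mbp$. The sum of $\chi_\alpha(\fl)$ over the relevant $\ell\mid mb$ does not depend on $p$, and it is at most $2^{\omega(m)+\omega(b)}$ in absolute value. In a range $p\in(P,2P]$, the sum of $2^{\omega(b)}/b$ is $O((\log P)^2)$. By \eqref{eq:R} and partial summation, this range contributes $O((\log P)^{2-A})$, uniformly in $x$. Summing over $P=2^iL$ with $A=6$ gives $O((\log L)^{-3})$.

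Third, suppose that $p^2\nmid n$ and $p=\ell$. This part converges absolutely. Use \eqref{eq:hp} and \eqref{eq:eig}, and sum over $b$. Each piece contributes
\begin{equation}\label{eq:third}
\sum_{\ell}\chi_\alpha(\fl)v(\ell)\sum_{P^+(m)<\ell}\frac{\langle R(m,\ell),f\rangle}m,\qquad
v(\ell)=\frac1\ell\prod_{p<\ell,\ p\notin\Sigma}\Bigl(1+\frac{2^{-t(p)}}p\Bigr)^{-1}.
\end{equation}
The weight $v$ is decreasing, and $(L\log L)^{-1}\ll v(\ell)\le1/L$. By the proof of Lemma~\ref{lem:add}, adding $\ell$ doubles the order of $S(m,\sigma)$ if $\loc_\fl$ vanishes on it, and halves the order otherwise. Orthogonality of characters gives
\[
\langle R(m,\ell),f\rangle=\frac32\cdot2^{-\omega(m)}\sum_\sigma\ \sum_{0\ne\beta\in S(m,\sigma)}\chi_\beta(\fl).
\]
Substitute this in \eqref{eq:third}. The terms with $\beta\ne\alpha$ contribute $O((\log L)^{-3})$, by Lemma~\ref{lem:sieve} and partial summation. The terms with $\beta=\alpha$ are nonnegative, and there are none if $\alpha=0$. If $0\ne\alpha\in\Sel_2(E^{d_1})$, the term $m=1$ in the piece $(d_1,1)$ contributes $\gg(\log L)^{-2}$. For such an $\alpha$ and large $L$, we conclude that
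\[
U_0(L)\ll(\log L)^{-3},\qquad U_\alpha(L)\gg(\log L)^{-2}.
\]
Suppose that $u_\ell=u$ for all large $\ell$. The first estimate forces $u=0$. Then $U_\alpha(L)=0$ for large $L$, which contradicts the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:low}]
Since $c(\CF)\ne0$, at least one of $c_1^+$ and $c_1^-$ is nonzero. Apply Theorem~\ref{thm:exp}(1) with $l=2$, noting that $\varphi_1(r)=\pi(r)(3-2^r)/2$ never vanishes. For $d\in\CF_y$ we have $\chi_\Delta(d)=1$, so $s(d)\equiv s(1)\pmod2$. The nonzero constant must then belong to that parity.
\end{proof}

\end{document}
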